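# On the optimal smoothness in the inverse problem for market demand

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper asks which functions are the total demand of traders who minimize convex objectives under fixed budgets. With $n$ commodities, every function that satisfies Walras' law and has a Lipschitz derivative is shown to be the demand of $n$ traders. This holds on any compact set of positive prices if short positions are admitted, and locally with positive bundles if the function is positive. For $n\ge3$ the smoothness assumption is optimal: under any weaker modulus of continuity of the derivative, the generic function is not the demand of finitely many such traders on any open set. For infinitely many traders with nonnegative bundles, the critical order of smoothness in the local problem drops from two to one.

**Keywords:** Market demand, inverse problem, convex objectives, duality, equilibrium.

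## 1. Introduction

Let each of $m$ traders choose a bundle $x_j$ of $n$ commodities so as to minimize a convex objective $V_j$ under the constraint $\langle\pi,x_j\rangle\le\phi_j(\pi)$. Naniewicz (2002) reduced the equilibrium problem for such a market to the variational inequality
$$\langle\mathcal R(\pi),\tau-\pi\rangle+\Phi(\tau)-\Phi(\pi)\ge0,\qquad\forall\tau\in\mathbb R^n_+,$$
where the convex function $\Phi$ describes supply. We take the matrices $A_j$ of that paper to be the identity. For strictly convex objectives, $-\mathcal R$ is then the market demand $X=\sum_jx_j$.

The difficulty with this inequality is that $\mathcal R$ need not be monotone. One would like to know what structure it does inherit from the convex programs behind it. If all budgets are spent, Walras' law $\langle\pi,X(\pi)\rangle=\sum_j\phi_j(\pi)$ holds. We show that the presence of further local restrictions depends on the smoothness of $X$, and for $n\ge3$ we find exactly where they begin.

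For constant budgets the following is proved.

1. If short positions are admitted, every $C^{1,1}$ function satisfying Walras' law is, on any compact set of positive prices, the demand of $m\ge n$ traders with prescribed budgets. A class of price-dependent budgets is covered too (Theorem 1).
2. If the function is positive, the same is true locally with positive bundles (Theorem 2).
3. For $n\ge3$, the Lipschitz condition on the derivative cannot be replaced by any weaker modulus of continuity, however large the finite number of traders. Convex objectives force the antisymmetric part of the price derivative of $X$, averaged over income, to have bounded variation (Proposition 3 and Theorem 3).
4. With countably many traders, whose budgets are chosen in the construction, a Dini continuous derivative is enough for the local result. Under any modulus weaker than Lipschitz on $X$ itself, the result fails for all populations with nonnegative bundles, even with nonconvex objectives (Theorem 4).

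Section 2 fixes the notation, and Section 3 recovers an objective from an individual demand. Section 4 proves points 1 and 2. Points 3 and 4 are treated in Sections 5 and 6, and Section 7 gives explicit examples.

The question goes back to Sonnenschein (1973). Its counterpart for excess demand was settled by Debreu (1974): on compact sets of positive prices, continuity, homogeneity and Walras' law suffice. Fixed budgets have proved harder. Diewert (1977) studied the derivative at one point and found restrictions when $m<n$. Andreu (1982) treated finite sets of prices, and Shafer and Sonnenschein (1982) discuss the global restrictions caused by nonnegativity.

The closest earlier result is due to Chiappori and Ekeland (1999). They obtained a local decomposition of every *analytic* function into $n$ demands, also for price-dependent incomes, by means of the Cartan–Kähler theorem. See Ekeland and Djitté (2006) for fewer traders. To our knowledge, no published solution for general $n$ dispenses with analyticity.

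The system to be solved loses one derivative. We remove the loss by imposing one extra equation, built from the paraproduct of Bony (1981), after which the ordinary implicit function theorem applies. The idea of using the freedom in an underdetermined system in this way is due to Günther (1989). Paraproducts were used for a similar purpose by Hörmander (1990).

## 2. Statement of the problem

Let $n\ge2$, and let $\mathcal P$ be the set of vectors $\pi=[p_1,\dots,p_n]>0$. The unit vectors are denoted by $e_i$, and $c,C$ are positive constants that may change from line to line.

A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ vanishing exactly at $0$. Either $\omega(r)/r$ is bounded, or it tends to $+\infty$ as $r\to0$. In the second case we call $\omega$ *weaker than Lipschitz*. The class $C^{k,\omega}$ consists of the $C^k$ functions whose derivatives of order $k$ have modulus of continuity $C\omega$. On a closed box it is a Banach space with the usual norm. For $\omega(r)=r$ we write $C^{k,1}$.

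Trader $j$ solves
$$\min\{V_j(x):x\in Z,\ \langle\pi,x\rangle\le\phi_j(\pi)\}.\tag*{$(PM)_j$}$$
Here $Z=\mathbb R^n_+$, unless *short positions are admitted*, in which case $Z=\mathbb R^n$.

**Problem (I).** Let $U\subset\mathcal P$, budgets $\phi_1,\dots,\phi_m$ and a function $X:U\to\mathbb R^n$ be given, with
$$\langle\pi,X(\pi)\rangle=\sum_{j=1}^m\phi_j(\pi).\tag{1}$$
Find convex, proper, lower semicontinuous functions $V_j$ such that, for every $\pi\in U$, each $(PM)_j$ has exactly one solution $x_j(\pi)$, and $\sum_jx_j(\pi)=X(\pi)$.

We then call $X$ the *demand* of these traders on $U$. The uniqueness requirement says only that the total demand is single-valued. By (1), every budget is spent. For constant budgets we write $\phi_j=B_j>0$ and $B=\sum_jB_j$.

We use on $\mathcal P$ the coordinates
$$z=(q,t),\qquad q=\frac{[p_1,\dots,p_{n-1}]}{p_n},\qquad t=\frac1{p_n},\tag{2}$$
which again range over $\mathcal P$. The budget constraint becomes $\langle(q,1),x\rangle\le W_j(z)$, where $W_j=t\phi_j$. A bundle that costs exactly $W$ is determined by the vector $y=(y^1,\dots,y^{n-1})$ of its first $n-1$ components:
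$$x=\big(y,\;W-\langle q,y\rangle\big).\tag{3}$$
Likewise, a function $X$ satisfying (1) is equivalent to an unrestricted function $Y$ with values in $\mathbb R^{n-1}$. We write $\partial_i=\partial/\partial q_i$.

Fix a smooth even function $\psi\ge0$, supported in the unit ball of $\mathbb R^n$, with integral one. Let $S_k$ be convolution with $2^{kn}\psi(2^k\cdot)$, and put $\delta_k=S_{k+1}-S_k$ for $k\ge0$. The operator $\delta_k$ annihilates affine functions. Hence, if $\nabla f$ has modulus $\omega$,
$$|D^i\delta_kf|\le C\,2^{(i-1)k}\omega(2^{-k}),\qquad0\le i\le3.\tag{4}$$

## 3. Recovering the objective in $(PM)_j$

Let $D\subset\mathbb R^n$ be compact, and let $y:D\to\mathbb R^{n-1}$ and $W:D\to\mathbb R$ be Lipschitz. With $x$ given by (3), put
$$d(z,z')=\langle(q,1),x(z')-x(z)\rangle=W(z')-W(z)+\langle y(z'),q-q'\rangle.$$
We call $(y,W)$ *consistent* on $D$ if there are a continuous function $v$ on $D$, a positive Lipschitz function $\rho$ on $D\times D$ and constants $c,C$ such that, for all $z,z'\in D$,
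$$d(z,z')\ge\rho(z,z')\big(v(z')-v(z)\big)+c|q-q'|^2,\tag{5}$$
$$|z-z'|\le C\big(|q-q'|+|v(z)-v(z')|\big).\tag{6}$$

The next proof combines the construction of Afriat (1967) with the classical exponential change of the utility scale (see Kannai, 1977).

**PROPOSITION 1** *Let $(y,W)$ be consistent on a compact set $D\subset\mathcal P$. Then there is a strictly convex $V:\mathbb R^n\to\mathbb R$, strictly decreasing in each variable, such that for every $z\in D$ the bundle $x(z)$ is the only minimizer of $V$ on $\{\xi:\langle(q,1),\xi\rangle\le W(z)\}$.*

*Proof.* Put $\Delta=v(z')-v(z)$, $r=|q-q'|$ and $\kappa=\rho(z,z')/\rho(z,z)$. By (6) and compactness, there is $L\ge1$ with
$$|\Delta|\le L,\qquad\kappa\ge1/L,\qquad|\kappa-1|\le L(r+|\Delta|).$$
For a sufficiently small $c_1\in(0,1/(2L^2)]$, inequality (5) gives
$$\frac{d(z,z')}{\rho(z,z)}\ge A+c_1(r^2+\Delta^2),\qquad A:=\kappa\Delta+c_1r^2-c_1\Delta^2.$$
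Young's inequality yields $A\ge\Delta-C_1\Delta^2$ for some $C_1>0$. Moreover, $A\ge\Delta/(2L)$ if $\Delta\ge0$.

Take $M=2C_1e^{2L}$. Then $(1-e^{-M\Delta})/M\le A$. Indeed, if $M\Delta\le2L$, Taylor's formula bounds the left side by $\Delta-C_1\Delta^2$. Otherwise the left side is at most $1/M\le\Delta/(2L)$.

Set $u(z)=e^{-Mv(z)}/M$ and $\alpha(z)=e^{-Mv(z)}/\rho(z,z)$. Multiplying by $e^{-Mv(z)}$, and using (6) and the Lipschitz continuity of $x$, we obtain
$$u(z')\ge u(z)-\alpha(z)d(z,z')+c_2|x(z')-x(z)|^2\tag{7}$$
for some $c_2>0$. Decrease $c_2$ until it is smaller than every component of $\alpha(z)(q,1)$ on $D$. With $N(\xi)=\sqrt{1+|\xi|^2}-1\le|\xi|^2$, define
$$V(\xi)=\max_{z\in D}\big\{u(z)-\alpha(z)\langle(q,1),\xi-x(z)\rangle+c_2N(\xi-x(z))\big\}.$$
Each function in braces is strictly convex and strictly decreasing in $\xi$. Since the maximum is attained, so is $V$. By (7), $V(x(z))=u(z)$. Therefore every $\xi$ affordable at $z$ satisfies $V(\xi)\ge V(x(z))+c_2N(\xi-x(z))$. ■

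**REMARK** With $N(\xi)=|\xi|^2$ one gets instead a finite, strongly convex objective, which fulfills hypotheses (29)–(31) of Naniewicz (2002).

## 4. Problem (I)

In this section $D$ is a closed box in $\mathbb R^n$. We use the Banach algebra $E=C^{1,1}(D)$ and the Banach space
$$F=\{w\in E:\partial_tw\in E\},\qquad\|w\|_F=\|w\|_E+\|\partial_tw\|_E.$$
For $a,h\in E$ the product $a\nabla h$ is merely Lipschitz. The lemma says that its rough part is a gradient.

**LEMMA 1** *There are bounded bilinear maps $\Pi:E\times E\to E$ and $Q=(Q_q,Q_t):E\times E\to E^{n-1}\times E$ such that*
$$a\nabla h=\nabla\Pi(a,h)+Q(a,h),\qquad\Pi(1,h)=h.\tag{8}$$
*Moreover, $\Pi$ is bounded from $E\times F$ to $F$.*

*Proof.* There is a bounded linear extension operator from $E$ to $C^{1,1}(\mathbb R^n)$. Applying it to $a-a(z_0)$ for a fixed $z_0\in D$ and adding $a(z_0)$, we may assume that it preserves constants. So we can work on $\mathbb R^n$.

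Let $b\in C^{1,1}$ and $g\in C^{0,1}$ have norm at most one, and let $g_k$ be $S_kg$ or $S_{k+1}g$. Then
$$|g_k-g|\le C2^{-k},\qquad|\nabla g_k|\le C,\qquad|D^2g_k|\le C2^k.$$
Together with (4), these bounds show that $\sum_kg_k\delta_kb$ converges in $C^1$, and that
$$D^2(g_k\delta_kb)=g\,(D^2S_{k+1}b-D^2S_kb)+O(2^{-k}).$$
The first term on the right telescopes, and $|D^2S_kb|\le C$. Thus the partial sums have uniformly bounded second derivatives, and the sum has $C^{1,1}$ norm at most $C$.

It follows that the bilinear maps
$$\Pi(a,h)=S_0a\,S_0h+\sum_kS_ka\,\delta_kh,$$
$$Q(a,h)=-S_0h\,\nabla S_0a+\sum_k\big(\delta_ka\,S_{k+1}\nabla h-\delta_kh\,S_k\nabla a\big)$$
are bounded. The initial terms of $\nabla\Pi+Q$ add up to $S_0a\,\nabla S_0h$, and the terms with index $k$ add up to $S_{k+1}a\,\nabla S_{k+1}h-S_ka\,\nabla S_kh$. This proves the first identity in (8), and the second is immediate. The last assertion follows from $\partial_t\Pi(a,h)=a\,\partial_th-Q_t(a,h)$. ■

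**PROPOSITION 2** *Let $m\ge n$, and let $W_1,\dots,W_m\in C^\infty(D)$ satisfy $\beta_j:=\partial_tW_j>0$. For every $R>0$ there is $C_R$ such that each $Y\in E^{n-1}$ with $\|Y\|\le R$ can be written as $Y=\sum_jy_j$, where $|y_j|\le C_R$ and the pairs $(y_j,W_j)$ are consistent on $D$.*

*Proof. Step 1: the equation.* As in Debreu (1974), we start from a large positive combination of gradients whose sum is zero. Let $\eta_1,\dots,\eta_n$ be the vertices of a simplex in $\mathbb R^{n-1}$ whose interior contains the projection of $D$. Put $\eta_j=\eta_n$ for $j>n$. Take the barycentric coordinates and divide the last one equally among the indices $j\ge n$. This gives affine functions $\gamma_j(q)$, positive on $D$, with
$$\sum_j\gamma_j=1,\qquad\sum_j\gamma_j(q)\,(q-\eta_j)=0.$$
Let $t_0$ be the least value of $t$ on $D$, and set
$$\sigma_j=\frac{\beta_je^t}{\gamma_j},\qquad h_j^0(q,t)=\int_{t_0}^t\sigma_j(q,s)\,ds.$$
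For $\varepsilon>0$ and small $w_j\in F$, put $h_j=h_j^0+w_j$ and $\vartheta_j=\partial_th_j/\beta_j>0$. Define
$$v_j=\tfrac12|q-\eta_j|^2+\varepsilon h_j,\qquad y_j=\nabla_qW_j-\frac{\nabla_qv_j}{\varepsilon\vartheta_j}.\tag{9}$$
We have $1/\vartheta_j=e^{-t}\gamma_ja_j$, where $a_j=(1+\partial_tw_j/\sigma_j)^{-1}\in E$. Hence the condition $\sum_jy_j=Y$ reads
$$\sum_j\gamma_ja_j\big(q-\eta_j+\varepsilon\nabla_qh_j^0+\varepsilon\nabla_qw_j\big)=\varepsilon G,\qquad G:=e^t\Big(\sum_j\nabla_qW_j-Y\Big).\tag{10}$$

*Step 2: its solution.* By (8),
$$\gamma_ja_j\nabla_qw_j=\nabla_q\Pi(a_j,\gamma_jw_j)+Q_q(a_j,\gamma_jw_j)-a_jw_j\nabla\gamma_j.$$
For $w=(w_1,\dots,w_m)$ define
$$T(w)=\Big(\sum_j\gamma_ja_j(q-\eta_j),\ \sum_j\Pi(a_j,\gamma_jw_j)\Big),$$
$$T_1(w)=\sum_j\big(\gamma_ja_j\nabla_qh_j^0+Q_q(a_j,\gamma_jw_j)-a_jw_j\nabla\gamma_j\big).$$
Then (10) follows from
$$T(w)+\varepsilon\big(T_1(w),0\big)=(\varepsilon G,0),\tag{11}$$
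because the second component of (11) makes the sum of the terms $\nabla_q\Pi$ vanish.

By Lemma 1, $T$ and $T_1$ are smooth maps from a neighbourhood of $0$ in $F^m$ into $E^{n-1}\times F$ and $E^{n-1}$, respectively. We have $T(0)=0$ and
$$T'(0)w=\Big(-\sum_j\frac{\gamma_j\partial_tw_j}{\sigma_j}(q-\eta_j),\ \sum_j\gamma_jw_j\Big).$$
Given $(f,f_0)\in E^{n-1}\times F$, consider the pointwise linear system
$$-\sum_j\frac{l_j}{\sigma_j}(q-\eta_j)=f,\qquad\sum_jl_j=\partial_tf_0.$$
Its first $n-1$ rows are independent. They annihilate the vector $(\gamma_j\sigma_j)_j$, while the last row does not. So its matrix $A$ has rank $n$, and the smooth right inverse $A^T(AA^T)^{-1}$ yields a solution $l\in E^m$. The formula
$$w_j(q,t)=f_0(q,t_0)+\frac1{\gamma_j(q)}\int_{t_0}^tl_j(q,s)\,ds$$
now defines a bounded right inverse $J$ of $T'(0)$.

Substitute $w=J\xi$ in (11) and apply the implicit function theorem, with $\varepsilon$ and $\varepsilon G$ as parameters. For all $\varepsilon$ below a threshold depending only on $R$, we obtain a solution with $\|w\|\le C(1+R)\varepsilon$.

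*Step 3: consistency.* We omit the index $j$. For small $\varepsilon$ we have $\|h\|_F\le C$ and $\partial_t\vartheta=e^t/\gamma+O(\varepsilon)\ge c$, with constants independent of $\varepsilon$ and $Y$. Fix $z'$ and put $\Psi=h-\vartheta(z')W$. Substitution of (9) gives
$$\varepsilon\vartheta(z')d(z,z')+v(z)-v(z')=\tfrac12|q-q'|^2+\varepsilon\big[\Psi(z)-\Psi(z')-\langle\nabla_q\Psi(z'),q-q'\rangle\big].$$
To estimate the bracket, note that
$$\Psi(q',t)-\Psi(q',t')=\int_{t'}^t\beta(q',s)\big(\vartheta(q',s)-\vartheta(q',t')\big)\,ds\ge c|t-t'|^2,$$
$$\big|\Psi(q,t)-\Psi(q',t)-\langle\nabla_q\Psi(z'),q-q'\rangle\big|\le C|q-q'|\big(|q-q'|+|t-t'|\big).$$
By Young's inequality, the bracket is at least $-C|q-q'|^2$.

Fix $\varepsilon=\varepsilon(R)$ so small that also $C\varepsilon\le1/4$. Then (5) holds with $\rho(z,z')=1/(\varepsilon\vartheta(z'))$. Condition (6) holds because $v$ is $C^1$ on a box and $\partial_tv>0$. By (9), $y$ is Lipschitz and bounded in terms of $R$. ■

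The two propositions lead to the global result.

**THEOREM 1** *Let $m\ge n$, and let the budgets $\phi_j\in C^\infty(\mathcal P)$ satisfy*
$$\phi_j(\pi)>\langle\nabla\phi_j(\pi),\pi\rangle,\qquad\pi\in\mathcal P.\tag{12}$$
*Let $X$ be of class $C^{1,1}$ and satisfy (1) near a compact set $K\subset\mathcal P$. If short positions are admitted, then Problem (I) has a solution on $K$. The objectives can be taken finite, strictly convex and strictly decreasing, with Lipschitz individual demands on $K$.*

*Proof.* In the coordinates (2), enclose $K$ in a box $D\subset\mathcal P$. Using a cutoff function, extend $Y$ from $K$ to an element of $E^{n-1}$. Condition (12) says that $\partial_tW_j>0$. Apply Proposition 2 and then Proposition 1. The first $n-1$ components of $\sum_jx_j$ and $X$ agree on $K$, and the last ones agree by (1). ■

Condition (12) holds for positive constant budgets, and for a positive sum of money plus the value of an endowment. We now restore the constraint $x_j\ge0$.

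**THEOREM 2** *Let $m\ge n$ and let $B_1,\dots,B_m>0$ be constant budgets. Let $X$ be of class $C^{1,1}$ and satisfy (1) near $\bar\pi\in\mathcal P$, with $X(\bar\pi)>0$. Then Problem (I) with $Z=\mathbb R^n_+$ has a solution on a neighbourhood of $\bar\pi$. The objectives are as in Theorem 1, and all bundles are positive.*

*Proof.* Let $\bar z=(\bar q,\bar t)$ correspond to $\bar\pi$, and put $\bar y=Y(\bar z)/B$. For small $r>0$ parametrize a neighbourhood of $\bar z$ by
$$q=\bar q+r\hat q,\qquad t=\bar t+r\langle\bar y,\hat q\rangle+r^2\hat t,\qquad(\hat q,\hat t)\in[-1,1]^n.$$
In these variables $\hat Y=(Y-B\bar y)/r$ is bounded in $C^{1,1}$, uniformly in $r$. Proposition 2 with $\hat W_j=B_j\hat t$ gives $\hat Y=\sum_j\hat y_j$, with $|\hat y_j|\le C$ uniformly in $r$.

Put $y_j=B_j\bar y+r\hat y_j$, so that $\sum_jy_j=Y$. The function $d$ of the pair $(y_j,B_jt)$ is $r^2$ times that of $(\hat y_j,B_j\hat t)$. Hence $(y_j,B_jt)$ is consistent, and Proposition 1 applies. The resulting bundles equal $B_jX(\bar\pi)/B+O(r)$. For small $r$ they are positive, so they are also the unique solutions with $Z=\mathbb R^n_+$. ■

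## 5. Optimality of the smoothness assumption

From now on budgets are constant. For a test function $\zeta$ of the variables $z=(q,t)$ put
$$\|\zeta\|_*=\sup|\zeta|+\sup|\partial_t\zeta|.$$
No derivative in $q$ enters this norm. The pairing of distributions with test functions is denoted by $\langle\cdot,\cdot\rangle$.

The following estimate uses the dual problem for the budget multiplier, as in Naniewicz (2002). It also uses the parametrization of monotone graphs due to Minty (1962); compare Alberti and Ambrosio (1999).

**PROPOSITION 3** *Let $n\ge3$. Suppose that $X$ satisfies (1) and is the demand of finitely many traders with convex objectives on an open set $U$, with or without short positions. Then for every closed ball $K\subset U$ there is $C$ such that*
$$\big|\langle\partial_k(\partial_iY^l-\partial_lY^i),\zeta\rangle\big|\le C\|\zeta\|_*,\qquad1\le i,k,l\le n-1,\tag{13}$$
*for all test functions $\zeta$ supported in $K$.*

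*Proof.* By linearity it suffices to treat one trader. We rescale his bundles so that the budget is $1$, and add the indicator function of $Z$ to his objective $V$. Write $\bar v(\pi)=V(x(\pi))$, and recall that $\langle\pi,x(\pi)\rangle=1$ on $U$.

*Step 1: $x$ and $\bar v$ are continuous.* Let $\pi_\nu\to\pi$. For small $\tau>0$, the bundle $x((1+\tau)\pi)$ has a finite objective and costs less than $1$ at $\pi$. Each proper convex combination of it with $x(\pi)$ is eventually affordable at $\pi_\nu$. Hence $\limsup\bar v(\pi_\nu)\le\bar v(\pi)$.

Suppose $|x(\pi_\nu)-x(\pi)|\ge r>0$ along a subsequence. On the segment joining these two bundles, take the point at distance $r$ from $x(\pi)$. By convexity and lower semicontinuity, a cluster point of these points is a second solution at $\pi$, which is impossible. So $x$ is continuous. The continuity of $\bar v$ now follows from the lower semicontinuity of $V$.

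*Step 2: bounds for the multipliers.* Fix $\tau\in(0,1)$ such that $\pi^\pm=\pi/(1\pm\tau)\in U$ for all $\pi\in K$. Add to $V$ the indicator function of a closed ball containing all $x(\pi)$ and $x(\pi^\pm)$, $\pi\in K$. These solutions do not change, and
$$f(\mu)=\min_\xi\{V(\xi)+\langle\mu,\xi\rangle\}$$
is concave and Lipschitz on $\mathbb R^n$. The bundle $x(\pi^-)$ verifies Slater's condition, so there is a multiplier $\alpha(\pi)$ with $f(\alpha(\pi)\pi)-\alpha(\pi)=\bar v(\pi)$.

Testing the minimum with $\xi=x(\pi^\pm)$ gives
$$f(\alpha\pi)-\alpha\le\bar v(\pi^\pm)\pm\alpha\tau,\qquad\alpha\in\mathbb R.$$
By uniqueness of solutions, $\bar v(\pi^+)<\bar v(\pi)$. Continuity and compactness therefore provide positive constants $\eta,c_0,C_0$ such that, for $\pi\in K$,
$$f(\alpha\pi)-\alpha\ge\bar v(\pi)-\eta\quad\Longrightarrow\quad c_0\le\alpha\le C_0.\tag{14}$$

*Step 3: smoothing.* Let $f_\varepsilon$ be the convolution of $f$ with $\varepsilon^{-n}\psi(\cdot/\varepsilon)$, minus $\varepsilon|\mu|^2$. It is smooth and strongly concave, $f_\varepsilon\le f$, and $f_\varepsilon\to f$ locally uniformly. The maximum
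$$v_\varepsilon(\pi)=\max_{\alpha\in\mathbb R}\{f_\varepsilon(\alpha\pi)-\alpha\}$$
is attained at a unique $\alpha_\varepsilon(\pi)$, which is smooth in $\pi$. Comparison with $\alpha(\pi)$, together with (14), shows that $c_0\le\alpha_\varepsilon\le C_0$ on $K$ for small $\varepsilon$.

The functions $x_\varepsilon=\nabla f_\varepsilon(\alpha_\varepsilon\pi)$ are uniformly bounded on $K$ and satisfy $\langle\pi,x_\varepsilon\rangle=1$. If $(\alpha,\xi)$ is a cluster point of $(\alpha_\varepsilon(\pi),x_\varepsilon(\pi))$, then $\xi$ is a supergradient of $f$ at $\alpha\pi$. Thus $\xi$ minimizes $V+\alpha\langle\pi,\cdot\rangle$ and costs $1$. As $\alpha>0$, this means $\xi=x(\pi)$. Hence $x_\varepsilon\to x$ pointwise and boundedly on $K$.

*Step 4: the minors.* Put $\mu=\alpha_\varepsilon(\pi)\pi$. For two prices in $K$, concavity of $f_\varepsilon$ gives
$$|\mu-\mu'|^2+|x_\varepsilon-x_\varepsilon'|^2\le|(\mu-x_\varepsilon)-(\mu'-x_\varepsilon')|^2.$$
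Also $\pi=\mu/\langle\mu,x_\varepsilon\rangle$, with denominator at least $c_0$. Hence $(z,y_\varepsilon)$ is a Lipschitz function of the bounded variable $\mu-x_\varepsilon\in\mathbb R^n$, uniformly in $\varepsilon$.

The graph of $y_\varepsilon$ over $K$ therefore has uniformly bounded $n$-dimensional measure. By the area formula and the Cauchy–Binet formula, all minors of the Jacobian matrix of $y_\varepsilon$, of every order, are bounded in $L^1(K)$.

*Step 5: the Slutsky relation.* We omit $\varepsilon$. In the coordinates (2), $v=\max_\lambda\{f(\lambda(q,1))-\lambda t\}$. So $\partial_tv<0$ on $K$, and the vector fields $\partial_i+y^i\partial_t$ annihilate $v$. Their commutators are multiples of $\partial_t$ that annihilate $v$, and hence vanish:
$$\partial_iy^l-\partial_ly^i=y^l\partial_ty^i-y^i\partial_ty^l.$$
Differentiation gives
$$\partial_k(\partial_iy^l-\partial_ly^i)=\partial_t\big(y^l\partial_ky^i-y^i\partial_ky^l\big)+2\big(\partial_ky^l\,\partial_ty^i-\partial_ky^i\,\partial_ty^l\big).$$
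By Step 4, both parentheses on the right are bounded in $L^1(K)$, the second being a minor of order two. Multiply by $\zeta$, integrate by parts and let $\varepsilon\to0$. This proves (13). ■

To speak of generic functions, fix $B>0$ and a closed box $D\subset\mathcal P$ in the coordinates (2). Let $\mathcal W^{k,\omega}$ be the set of $X\in C^{k,\omega}(D)^n$ with $\langle\pi,X\rangle=B$. The correspondence $X\leftrightarrow Y$ identifies it with the Banach space $C^{k,\omega}(D)^{n-1}$. The positive functions form a nonempty open subset.

**THEOREM 3** *Let $n\ge3$ and let $\omega$ be a modulus.*

*(i) If $\omega(r)/r$ is bounded, every positive $X\in\mathcal W^{1,\omega}$ is, near each interior point of $D$, the demand of $n$ traders with convex objectives and any prescribed constant budgets of sum $B$.*

*(ii) If $\omega$ is weaker than Lipschitz, then outside a meagre set no $X\in\mathcal W^{1,\omega}$ is, on any nonempty open subset of $D$, the demand of finitely many traders with convex objectives and constant budgets of sum $B$. This holds even if short positions are admitted.*

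*Proof.* Part (i) is Theorem 2.

For (ii), let $K\subset\operatorname{Int}D$ be a closed ball with rational centre and radius, and let $C$ be a positive integer. The functions $Y$ satisfying (13) for this $K$ and $C$ form a closed, convex, symmetric set. If it had an interior point, it would contain a ball about $0$.

By concavity of $\omega$, the functions
$$Y_\lambda=\lambda^{-1}\omega(1/\lambda)\sin(\lambda q_1)\,e_2,\qquad\lambda\ge1,$$
are bounded in $C^{1,\omega}$. Take $\zeta_\lambda=\chi\sin(\lambda q_1)$, where $\chi\ge0$ is a nonzero test function supported in $K$. Then $\|\zeta_\lambda\|_*$ is bounded. For $i=k=1$ and $l=2$, however, the left side of (13) equals
$$\lambda\,\omega(1/\lambda)\int\chi\sin^2(\lambda q_1)\,dz,$$
which tends to $+\infty$.

Each of these countably many sets is therefore nowhere dense. By Proposition 3, their union contains every function that is such a demand on some open set. ■

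## 6. Infinitely many traders

Here $Z=\mathbb R^n_+$. A *population* is a $\sigma$-finite measure space of traders whose positive constant budgets have finite integral $B$. Their objectives may be arbitrary functions. The population has demand $X$ on $U$ if the individual problems have unique solutions, jointly measurable in trader and price, whose integral is $X$. Finite and countable markets are special cases.

We begin with the necessary condition. It is a local form of the observation of Hildenbrand (1983) that averaging over income restores monotonicity.

**PROPOSITION 4** *Let $X$ be the demand of a population on an open set $U$, with $\langle\pi,X\rangle=B$. For every closed ball $K\subset U$ there is $C$, depending only on $K$, $U$ and $B$, such that*
$$|\langle\partial_1Y^1,\zeta\rangle|\le C\|\zeta\|_*\tag{15}$$
*for all test functions $\zeta$ supported in $K$.*

*Proof.* Rescale the bundles and the measure so that all budgets equal $1$. By Fubini's theorem, almost every trader spends his budget at almost every $z$. Fix such a trader and a number $\xi>0$.

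Let $z$ and $z'=(q+re_1,t+r\xi)$, with $r>0$, be two points at which the budget is spent. If $y^1(z)\le\xi<y^1(z')$, then
$$d(z,z')=r\big(\xi-y^1(z')\big)<0,\qquad d(z',z)=r\big(y^1(z)-\xi\big)\le0.$$
Each of two different bundles would then be affordable where the other is the unique solution, which is impossible. So, up to null sets, the characteristic function of $\{y^1>\xi\}$ does not increase in the direction $(e_1,\xi)$. Thus
$$\int_{\{y^1>\xi\}}(\partial_1\varphi+\xi\,\partial_t\varphi)\,dz\ge0$$
for every test function $\varphi\ge0$ on $U$. Integration over $\xi>0$ gives
$$\int\Big(y^1\partial_1\varphi+\tfrac12(y^1)^2\partial_t\varphi\Big)dz\ge0.$$
Use $0\le y^1\le t/q_1$ and integrate over traders. Finally take $\varphi=\chi\sup|\zeta|\pm\zeta$, where $\chi\ge0$ is a fixed test function equal to $1$ on $K$. This yields (15). ■

The constant in (15) does not depend on $X$, so positive smooth functions that oscillate rapidly can violate (15) on a given ball. Hence Theorem 2 cannot be made global.

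For the construction we work on $\mathbb R^n$ with coordinates $(q,s)$. Call a smooth map $b:\mathbb R^n\to\mathbb R^{n-1}$ *$\eta$-flat* if $|b|\le\eta$ and the matrix
$$H(b)=\big(\partial_lb^i+b^l\partial_sb^i\big)_{i,l}$$
is everywhere symmetric and of norm at most $\eta$. Symmetry means that the vector fields $\partial_l+b^l\partial_s$ commute. The property is preserved by the scalings
$$b(q,s)\longmapsto\lambda^{-1}b(\lambda q,\lambda^2s),\qquad\lambda\ge1.\tag{16}$$
Let $\mathcal A$ consist of all images under (16) of smooth maps with $C^3$ norm at most $1$. If $\nabla f$ has modulus $\omega$, then (4), with $\lambda=2^k$ in (16), gives
$$\delta_kf\in C\omega(2^{-k})\,\mathcal A.\tag{17}$$

The pairing of sine and cosine in the next proof is borrowed from Nash (1954).

**LEMMA 2** *For every $\eta>0$ there is $M$ such that each $f\in\mathcal A$ is a countable sum $\sum_j\mu_jb_j$ with $\eta$-flat $b_j$, $\mu_j\ge0$ and $\sum_j\mu_j\le M$.*

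*Proof.* First let $\|f\|_{C^3}\le1$. For $i\le n-1$, $h\in\{\sin,\cos\}$ and either sign, put $w=f^ih'(s)$ and
$$b=\pm\frac{a\,h(s\pm\varepsilon w)\,e_i-\varepsilon\nabla_qw}{1\pm\varepsilon\,\partial_sw},\qquad0<\varepsilon\le a.$$
For small $a$, the map $(q,s)\mapsto(q,s\pm\varepsilon w)$ is a diffeomorphism. It carries the fields $\partial_l+b^l\partial_s$ to $\partial_l$ for $l\ne i$, and to $\partial_i\pm a\,h(s)\partial_s$ for $l=i$. These commute, and $\|b\|_{C^1}\le Ca$. So we can fix $a$, depending only on $\eta$ and $n$, such that all these $4(n-1)$ maps are $\eta$-flat.

Expansion in $\varepsilon$, with a remainder bounded in $C^2$, gives
$$b=\pm(a\,h\,e_i-\varepsilon\nabla_qw)+a\varepsilon\,(h'w-h\,\partial_sw)\,e_i+O(\varepsilon^2).$$
Here $h'w-h\,\partial_sw=f^i-hh'\partial_sf^i$, and the products $hh'$ for sine and cosine cancel. The arithmetic mean $\bar b$ of the maps is therefore $a\varepsilon f/(n-1)+O(\varepsilon^2)$. Equivalently,
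$$f=M_0\bar b+g,\qquad M_0=\frac{n-1}{a\varepsilon},\qquad\|g\|_{C^2}\le C\varepsilon/a.$$

By (17), $g=S_0g+\sum_k\delta_kg$ is a nonnegative combination of elements of $\mathcal A$ with total weight at most $C\varepsilon/a$. Fix $\varepsilon$ so that this weight is at most $1/2$.

By (16), every element of $\mathcal A$ has such a representation. Apply it to the elements occurring in $g$, and repeat. After $\nu$ steps the remainder is uniformly at most $2^{-\nu}$, and the flat maps have total weight at most $2M_0$. ■

**THEOREM 4** *Let $n\ge2$ and let $\omega$ be a modulus.*

*(i) Assume the Dini condition $\sum_k\omega(2^{-k})<\infty$. Then every positive $X\in\mathcal W^{1,\omega}$ is, near each interior point of $D$, the demand of at most countably many traders with suitable constant budgets of sum $B$. The bundles are positive, and the objectives are finite, strictly convex and strictly decreasing.*

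*(ii) If $\omega$ is weaker than Lipschitz, then outside a meagre set no $X\in\mathcal W^{0,\omega}$ is the demand of a population with total budget $B$ on any nonempty open subset of $D$.*

*Proof.* (i) We may assume $B=1$. Fix an interior point $\bar z=(\bar q,\bar t)$, and put
$$g(q)=\langle Y(\bar z),q\rangle-\tfrac12|q-\bar q|^2,\qquad s=t-g(q).$$
Choose $\eta\in(0,1/2]$ and a closed ball $D_0\subset\operatorname{Int}D$ about $\bar z$ such that
$$\big(y,\;t-\langle q,y\rangle\big)>0\quad\text{whenever }z\in D_0,\ |y-\nabla g(q)|\le\eta.\tag{18}$$

We claim that $(\nabla g+b,t)$ is consistent on $D_0$ for every $\eta$-flat $b$. The fields $\partial_l+b^l\partial_s$ are bounded and commute. Their flows give a smooth function $\ell(q,u)$ with $\nabla_q\ell=b(q,\ell)$, such that each $\ell(q,\cdot)$ is an increasing diffeomorphism of $\mathbb R$. Define $v(z)$ by $t=g(q)+\ell(q,v(z))$. Then (6) holds.

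The Hessian of $g+\ell$ in $q$ is $-I+H(b)\le-\frac12I$. Therefore
$$d(z,z')\ge\ell(q,v(z'))-\ell(q,v(z))+\tfrac14|q-q'|^2.$$
This is (5), with $\rho(z,z')$ the mean of $\partial_u\ell(q,\cdot)$ between $v(z)$ and $v(z')$. The claim follows.

Extend $Y$ from $D_0$ to a compactly supported $C^{1,\omega}$ function of $(q,s)$. By (17), Lemma 2 and the Dini condition, for large $k$ we have
$$Y-S_kY=\sum_j\mu_jb_j,\qquad\mu_j>0,\qquad\sum_j\mu_j=\tfrac12,$$
with $\eta$-flat $b_j$. Here the zero map is added, if needed, to make up the total weight.

Give trader $j$ the budget $\mu_j$ and the demand determined by $y_j=\mu_j(\nabla g+b_j)$. His bundles are positive by (18), and Proposition 1 supplies his objective.

The remainder $X-\sum_jx_j$ satisfies Walras' law with budget $1/2$. It is smooth, since its first $n-1$ components are $S_kY-\frac12\nabla g$. At $\bar z$ these components equal $\frac12\big(\nabla g-2\sum_j\mu_jb_j\big)$, so the remainder is positive there by (18). By Theorem 2, it is the demand of $n$ further traders near $\bar z$.

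(ii) Repeat the proof of Theorem 3(ii), with (15) in place of (13). Use $Y_\lambda=\omega(1/\lambda)\sin(\lambda q_1)e_1$, which is bounded in $C^{0,\omega}$, and $\zeta_\lambda=\chi\cos(\lambda q_1)$. ■

**REMARK** Theorem 4 locates the critical order at one, but it does not decide whether every positive Lipschitz function satisfying Walras' law is locally the demand of a population. Theorem 3(ii) uses convexity of the objectives and is not claimed for merely quasiconvex ones.

## 7. Examples

Let $n\ge3$ and $B=1$. For $\sigma>0$ put $g_\sigma(\tau)=\sum_{k\ge0}2^{-\sigma k}\sin(2^k\tau)$, and perturb a Cobb–Douglas demand by setting
$$X_\sigma(\pi)=\frac1n\Big[\frac1{p_1},\dots,\frac1{p_n}\Big]+\varepsilon\,g_\sigma\Big(\frac{p_1}{p_n}\Big)\Big(e_1+e_2-\frac{p_1+p_2}{p_n}\,e_n\Big).$$
Walras' law holds, and $X_\sigma>0$ on $D$ for small $\varepsilon>0$.

We use the theorem of Hardy (1916): if $1/2\le a<1$, the functions $\sum_ka^k\sin(2^k\tau)$ and $\sum_ka^k\cos(2^k\tau)$ have no finite derivative anywhere. In particular, they have bounded variation on no interval.

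CASE 1. $\sigma>2$. The function $X_\sigma$ is $C^2$. By Theorem 2, it is locally the demand of $n$ traders with convex objectives.

CASE 2. $1<\sigma\le2$. The derivative of $X_\sigma$ is Hölder continuous. By Theorem 4, $X_\sigma$ is locally the demand of countably many traders with convex objectives. No finite number of such traders with total budget $1$ suffices on any open set. Otherwise (13), tested with products of a function of $q_1$ and a fixed function of the other variables, would give $g_\sigma'$ bounded variation on an interval.

CASE 3. $0<\sigma\le1$. The same test in (15) would give $g_\sigma$ bounded variation on an interval. Hence $X_\sigma$ is not the demand of any population with total budget $1$ on any open set.
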